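\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Xb}{\overline{\mathcal X}}
\newcommand{\Le}{\mathcal L_\epsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\title[A critical noise level at characteristic points]{A Critical Noise Level for the Reflected Schr\"odinger Bridge Problem at Nondegenerate Characteristic Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

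\begin{abstract}
We study when horizontal reflection can confine an underactuated diffusion with drift to a smooth bounded domain whose characteristic points are nondegenerate. For structures of step two we find a critical noise level $\epsilon_c$, computed from a matrix Lyapunov equation at those points. The reflected reference process exists, in a submartingale sense, if $\epsilon>\epsilon_c$, and does not exist if $\epsilon<\epsilon_c$. Below the threshold, limits of regularized reflections stick to the characteristic set, and we compute the transversal force that holds them there. If the structure also has corank one, as contact structures do, the process exists if and only if $\epsilon>\epsilon_c$, and it is unique in law even when it visits characteristic points. Above the threshold we solve the Schr\"odinger bridge problem for continuous positive densities, and in corank one we identify its feedback. For a unicycle in the unit disc under a constant wind $w$, we obtain $\epsilon_c=2\|w\|$.
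\end{abstract}
\maketitle

\section{Introduction}
Underactuated agents in a confined workspace are usually subject to a drift, such as gravity or wind, that does not act along their control directions. We ask whether a wall that pushes only along those directions can keep them inside. Let $\X:=\{\xi>0\}\subset\R^d$ be bounded and connected, where $\xi$ is smooth and $\nabla\xi\ne0$ on $\{\xi=0\}=\partial\X$, and let $n:=\nabla\xi/\|\nabla\xi\|$. The columns $g_1,\dots,g_m$ of $g$ span the horizontal subbundle $\mathrm D$, we put $G:=gg^\top$, and $g_0$ is a drift. For $\epsilon>0$, the reference law $\mathrm R^{\epsilon,\mu_0}$ on $\Omega:=C([0,1];\Xb)$ should be the law of
\begin{equation}\label{eq:sde}
dX_t=(g_0+b_\epsilon)(X_t)\,dt+\sqrt\epsilon\,g(X_t)\,dW_t+r(X_t)\,d\eta_t,
\qquad X_0\sim\mu_0,\qquad r:=\frac{Gn}{\|g^\top n\|}.
\end{equation}
Here $b_\epsilon:=\frac\epsilon2\sum_{i=1}^m\nabla_{g_i}g_i$, and the continuous nondecreasing process $\eta$ grows only on $\partial\X$. Given a target $\mu_f$, the Schr\"odinger bridge problem is
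\[
\textbf{P1}:\qquad \inf\big\{\KL(\mathrm P\|\mathrm R^{\epsilon,\mu_0}):\ \mathrm P\in\mathcal P(\Omega),\ (\mathrm{ev}_0)_\#\mathrm P=\mu_0,\ (\mathrm{ev}_1)_\#\mathrm P=\mu_f\big\}.
\]
A control $u$ acts by replacing $g_0$ with $g_0+gu$.

Adu~\cite{Adu} introduced this problem, which joins the reflected bridges of~\cite{CH} to the sub-Riemannian bridges of~\cite{AEG}. He solved it when $g_0=0$ and the characteristic set
\[
\Sigma:=\{x\in\partial\X:\ g(x)^\top n(x)=0\}
\]
is empty, and he left characteristic and sticky boundaries open. Often $\Sigma$ cannot be avoided. If $d=3$, $m=2$ and $\partial\X$ is a sphere, then $\Sigma\neq\emptyset$, because the sphere carries no line field. At a point of $\Sigma$, every horizontal direction is tangent to the wall, so an outward drift meets no resistance. On the other hand, the noise acts through the brackets $[g_i,g_j]$ on the same time scale as the drift.

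We show that an explicit quantity decides this competition. Let $A=(g_jg_i\xi)_{i,j}$ be the horizontal Hessian of $\xi$, which is not symmetric in general. Suppose that $A$ is invertible on $\Sigma$; Assumption~\ref{ass:nd} also allows controls that never affect $\xi$. Only the points of $\Sigma$ at which $A$ is Hurwitz can obstruct the reflection. At those points the deciding quantity is
\[
\Theta_\epsilon=g_0\xi+\frac\epsilon2\tr A+\epsilon\int_0^\infty\|e^{tA}A\|_F^2\,dt ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. For bracket-generating $\mathrm D$ and under this nondegeneracy, we prove the following.
\begin{enumerate}[label=(\arabic*)]
\item A solution exists if $\Theta_\epsilon>0$ at all such points. If $\Theta_\epsilon<0$ at one of them there is none, even with a bounded control. Limits of regularized reflections then spend positive time on $\Sigma$ with positive probability, and they receive a transversal push at rate $-\Theta_\epsilon$ while there. In step two this gives a finite critical noise level $\epsilon_c$ (Proposition~\ref{prop:balance} and Theorem~\ref{thm:main}).
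\item In step two and corank one, a solution exists if and only if $\epsilon>\epsilon_c$, and it is unique in law. For $\epsilon\le\epsilon_c$ the regularized processes converge to a process with absorbing characteristic points (Theorem~\ref{thm:contact}).
\item In step two and for $\epsilon>\epsilon_c$, Problem~1 has a unique solution for every such reference law and all continuous positive densities. In corank one it is generated by the usual logarithmic feedback (Theorem~\ref{thm:bridge}).
\end{enumerate}
Solutions are understood through a pathwise form of the submartingale problem of Stroock and Varadhan~\cite{SV}. They satisfy~\eqref{eq:sde} between visits to $\Sigma$, but we do not require $\eta$ to stay finite across those visits.

Cattiaux's theory of reflected hypoelliptic diffusions~\cite{Cat}, on which~\cite{Adu} relies, concerns noncharacteristic boundaries. Characteristic points have been studied for killed processes, from Fichera's classification~\cite{OR} to the recent work~\cite{RR}. The first two terms of $\Theta_\epsilon$ form Fichera's function. The last term is produced by the reflection.

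The closest analogue of our results is the theorem of Varadhan and Williams~\cite{VW} on Brownian motion in a wedge, where a parameter built from the angles decides whether the corner absorbs. Kwon and Williams~\cite{KW} extended it to cones. Our uniqueness proof follows the strategy of~\cite{BP,KW,CK}, which is to identify the exit law from the singular point. In those works the noise is elliptic and the singularity comes from a vertex or from discontinuous coefficients. Here the domain and all the vector fields are smooth. The main new step is a matrix balance law on $\Sigma$, which turns out to be a Lyapunov equation. We know of no earlier sharp existence criterion for~\eqref{eq:sde} with drift and characteristic points.

\section{Existence and nonexistence of the reference law}
We identify vector fields with first-order operators and put $\Le:=g_0+\frac\epsilon2\sum_{i=1}^mg_i^2$. Positive constants $c,C$ may depend on $\epsilon$ and may change from line to line. Two assumptions are in force throughout.

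\begin{assumption}\label{ass:hor}
The fields $g_0,\dots,g_m$ are smooth near $\Xb$. The fields $g_1,\dots,g_m$ are linearly independent and bracket-generating at every point of $\Xb$.
\end{assumption}

\begin{assumption}\label{ass:nd}
There is $1\le k\le m$ such that $g_i\xi\equiv0$ for $i>k$ and such that, with
\[
a:=(g_i\xi)_{1\le i\le k},\qquad A:=(g_ja_i)_{1\le i,j\le k},\qquad B:=(g_ja_i)_{1\le i\le k,\,1\le j\le m},
\]
the matrix $A(x)$ is invertible for every $x\in\Sigma$.
\end{assumption}

If $k=m$, then $B=A$. If $k=m=d-1$, Assumption~\ref{ass:nd} says that the zeros of $a$ on $\partial\X$ are transversal, which holds for generic boundaries. We say that $\mathrm D$ has \emph{step two} if the fields $g_i$ and $[g_i,g_j]$, $1\le i,j\le m$, span $\R^d$ on $\Xb$.

Put $\N:=\sum_{i=1}^ka_ig_i$ and $q:=\xi+\|a\|^2$. Then $\N=\|a\|\,r$ on $\partial\X\setminus\Sigma$, the zero set of $q$ in $\Xb$ is $\Sigma$, and $\N\xi=\|a\|^2$, $\N a=Aa$. For a constant symmetric $k\times k$ matrix $H>0$, let
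\[
h_H:=\xi+\tfrac12a^\top Ha .
\]
On $\Xb$ this function is comparable to $q$, and
\begin{equation}\label{eq:h}
\|g^\top\nabla h_H\|^2\le Ch_H,\qquad \N h_H=a^\top(I+HA)a,\qquad
\Le h_H\big|_\Sigma=g_0\xi+\tfrac\epsilon2\tr A+\tfrac\epsilon2\tr(HBB^\top).
\end{equation}

\begin{definition}\label{def:sol}
Let $X$ be a continuous adapted process in $\Xb$, and let $W$ be a Brownian motion in $\R^m$ for the same filtration. For $\varphi\in C^\infty(\Xb)$ put
\[
C^\varphi_t:=\varphi(X_t)-\varphi(X_0)-\int_0^t\Le\varphi(X_s)\,ds-\sqrt\epsilon\int_0^t(g^\top\nabla\varphi)(X_s)\cdot dW_s .
\]
We call $X$ a \emph{solution} of~\eqref{eq:sde} if it spends zero time on $\Sigma$ and
\begin{equation}\label{eq:mono}
C^\varphi\text{ is nondecreasing whenever }\N\varphi\ge0\text{ on }\partial\X .
\end{equation}
We call $X$ a \emph{solution off $\Sigma$} if~\eqref{eq:mono} holds for those $\varphi$ that are locally constant near $\Sigma$. Time runs over $[0,\infty)$ unless stated otherwise.
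\end{definition}

A classical weak solution for which $d\eta$ does not charge $\{t:X_t\in\Sigma\}$ is a solution. Indeed, It\^o's formula gives~\eqref{eq:mono}. The occupation formula for $a_1(X)$ shows that no time is spent on $\Sigma$, because $g^\top\nabla a_1\neq0$ there.

Conversely, near a point of $\partial\X\setminus\Sigma$, choose coordinates in which $\Xb=\{y_1\ge0\}$ and $r=\partial_{y_1}$. Let $\chi\ge0$ be a cutoff with $\partial_{y_1}\chi=0$ on the boundary. Apply~\eqref{eq:mono} to $\chi y_1$, to $\pm\chi y_i$ for $i\ge2$, and to functions supported in $\X$. This shows that a solution off $\Sigma$ locally solves a normally reflected equation in a half-space, with Lipschitz coefficients. We record two consequences.
\begin{enumerate}[label=(F\arabic*)]
\item From any stopping time at which it is outside $\Sigma$, and until its next visit to $\Sigma$, a solution off $\Sigma$ is the pathwise unique solution of~\eqref{eq:sde}. We write $\E_x$ for the expectation of this strong Markov process started at $x$, and $\zeta$ for its lifetime. By the occupation formula for $\xi(X)$, it spends zero time on $\partial\X\setminus\Sigma$.
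\item Started in $\X$, this process lies in any given nonempty open subset of $\X$ at any given time $t>0$ with positive probability, without having left $\X$. This follows from Chow's theorem and the support theorem~\cite{SV2}.
\end{enumerate}

Let $\Sigma_{\mathrm s}$ be the set of points of $\Sigma$ at which $A$ is Hurwitz, meaning that all its eigenvalues have negative real part. On $\Sigma_{\mathrm s}$, the matrix $H_*:=2\int_0^\infty e^{tA^\top}e^{tA}dt>0$ is the unique solution of $H_*A+A^\top H_*=-2I$. We define
\begin{equation}\label{eq:theta}
\vartheta:=\tr A+\tr(H_*BB^\top),\qquad \Theta_\epsilon:=g_0\xi+\frac\epsilon2\,\vartheta,\qquad
\Sigma_\epsilon:=\{x\in\Sigma_{\mathrm s}:\Theta_\epsilon(x)\le0\}.
\end{equation}
In step two, the \emph{critical noise level} is
\begin{equation}\label{eq:ec}
\epsilon_c:=\sup_{x\in\Sigma_{\mathrm s}}\frac{2\max\{-g_0\xi(x),0\}}{\vartheta(x)},\qquad \sup\emptyset:=0 .
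\end{equation}
The next lemma shows that it is well defined.

\begin{lemma}\label{lem:alg}
On $\Sigma_{\mathrm s}$ we have $\vartheta\ge0$, with equality exactly where all $[g_i,g_j]$, $1\le i,j\le m$, are tangent to $\partial\X$. In step two, $\epsilon_c<\infty$.
\end{lemma}
\begin{proof}
The matrix $K:=I+H_*A$ is skew, and $A=H_*^{-1}(K-I)$. Writing $B=(A\ \ B')$, we get
\[
\vartheta=\tr(A^\top K)+\tr(B'^\top H_*B')=\tr(K^\top H_*^{-1}K)+\tr(B'^\top H_*B')\ge0 .
\]
Now $K=0$ if and only if $A=A^\top$. The conditions $A=A^\top$ and $B'=0$ together say that $[g_i,g_j]\xi=0$ for all $i,j$.

Every eigenvalue $\lambda$ of $A$ satisfies $\|e^{tA}A\|_F\ge|\lambda|e^{t\operatorname{Re}\lambda}$, so $\vartheta\ge\tr A+|\lambda|^2/|\operatorname{Re}\lambda|$. Since $|\lambda|$ is bounded below on $\Sigma$, the sublevel sets of $\vartheta$ are compact. In step two, $\vartheta$ therefore has a positive lower bound.
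\end{proof}

To construct solutions we tilt the reflection. Fix a smooth field $\nu$ with $\nu\xi=1$ on $\partial\X$, for instance a multiple of $n$. For $0<\delta\le1$, the field $\N+\delta\nu$ points strictly inward. By~\cite{DI}, the equation
\begin{equation}\label{eq:reg}
dX^\delta_t=(g_0+b_\epsilon)(X^\delta_t)\,dt+\sqrt\epsilon\,g(X^\delta_t)\,dW_t+(\N+\delta\nu)(X^\delta_t)\,d\ell^\delta_t,\qquad X^\delta_0\sim\mu_0,
\end{equation}
has a unique strong solution in $\Xb$, with regulating process $\ell^\delta$. We follow the transversal push and the second moments of the horizontal push:
\[
J^\delta_t:=\delta\,\ell^\delta_t,\qquad S^\delta_t:=\int_0^t(aa^\top)(X^\delta_s)\,d\ell^\delta_s .
\]

\begin{proposition}\label{prop:tight}
For every $\epsilon>0$ and $\mu_0\in\mathcal P(\Xb)$, the family $(X^\delta,W,S^\delta,J^\delta)_{0<\delta\le1}$ is tight for locally uniform convergence.
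\end{proposition}
\begin{proof}
Put $\Lambda:=\tr S^\delta+J^\delta$. Then $\xi(X^\delta)=Z+\Lambda$, where $Z$ is an It\^o process whose coefficients are bounded uniformly in $\delta$. Skorokhod's lemma gives $\Lambda_t-\Lambda_s\le\sup_{s\le s'\le t}|Z_{s'}-Z_s|$. Hence $\E|\Lambda_t-\Lambda_s|^4\le C|t-s|^2$ for $|t-s|\le1$. The same bound follows for $S^\delta$ and $J^\delta$. By It\^o's formula it also holds for $F(X^\delta)$ whenever $F$ is smooth and
\begin{equation}\label{eq:quad}
\|\N F\|\le C\|a\|^2\quad\text{on }\partial\X .
\end{equation}

Let $E$ be a smooth $d\times k$ matrix field that equals $(g_1\ \cdots\ g_k)A^{-1}$ near $\Sigma$, and put
\begin{equation}\label{eq:Psi}
\Psi(x):=x-E(x)a(x).
\end{equation}
Near $\Sigma$ we have $\N\Psi=-(\N E)a=O(\|a\|^2)$. On the rest of $\partial\X$, $\|a\|$ is bounded below. Thus $F(x):=(\Psi(x),q(x),q(x)x)$ satisfies~\eqref{eq:quad}. Since $\Psi$ is the identity on $\Sigma=\{q=0\}$, the map $F$ is injective on $\Xb$, and so it is a homeomorphism onto its image. Kolmogorov's criterion gives tightness of $F(X^\delta)$, and hence of $X^\delta$.
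\end{proof}

The following balance law is the source of~\eqref{eq:theta}.

\begin{proposition}\label{prop:balance}
Let $(X,W,S,J)$ be a limit in law along a sequence $\delta\to0$. Then $X$ is a solution off $\Sigma$, it spends zero time on $\Sigma\setminus\Sigma_\epsilon$, and
\begin{equation}\label{eq:force}
J_t=-\int_0^t\Theta_\epsilon(X_s)\mathbf 1_{\Sigma_\epsilon}(X_s)\,ds .
\end{equation}
Moreover, $C^\varphi-\int\nu\varphi(X)\,dJ$ is nondecreasing whenever $\N\varphi\ge0$ on $\partial\X$.
\end{proposition}
\begin{proof}
The process $W$ is a Brownian motion for the filtration generated by the limit, and stochastic integrals of continuous functions of $X^\delta$ converge jointly with the quadruple~\cite{KP}. By It\^o's formula, $C^\varphi-\int\nu\varphi(X)\,dJ$ is therefore the limit of $\int\N\varphi(X^\delta)\,d\ell^\delta$. This proves the last assertion. Since $\int_0^tq(X^\delta)\,dJ^\delta=\delta\tr S^\delta_t\to0$, the measure $dJ$ is carried by $\mathcal Z:=\{t:X_t\in\Sigma\}$. Hence $X$ is a solution off $\Sigma$.

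Fix $H>0$ and put $Y:=h_H(X)\ge0$. By~\eqref{eq:h}, $Y$ is a semimartingale with
\[
dY=\Le h_H\,dt+\sqrt\epsilon\,g^\top\nabla h_H\cdot dW+\tr\big((I+HA)\,dS\big)+\nu h_H\,dJ,\qquad d\langle Y\rangle\le CY\,dt .
\]
We now use Le Gall's local time argument~\cite[Ch.~IX, \S3]{RY}. The local times of $Y$ satisfy $\int_0^\infty L^y_t\,dy/y\le Ct$ and are right-continuous in $y$, so $L^0=0$. Tanaka's formula for $Y=Y^+$ then gives $\int_0^\cdot\mathbf 1_{\{Y=0\}}\,dY=0$. On $\{Y=0\}=\mathcal Z$ we have $g^\top\nabla h_H=0$ and $\nu h_H=1$. Thus, as measures on $\mathcal Z$,
\[
dJ+\tr dS+\big(g_0\xi+\tfrac\epsilon2\tr A\big)dt+\tfrac12\tr\Big(H\big(A\,dS+dS\,A^\top+\epsilon BB^\top dt\big)\Big)=0 .
\]
Almost surely, this holds simultaneously for finitely many $H>0$ that affinely span the symmetric matrices. Therefore, on $\mathcal Z$,
\begin{equation}\label{eq:balance}
dJ+\tr dS+\big(g_0\xi+\tfrac\epsilon2\tr A\big)dt=0,\qquad A\,dS+dS\,A^\top+\epsilon BB^\top dt=0 .
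\end{equation}

Since $dJ\ge0$ and $dS\ge0$, the first identity shows that both are absolutely continuous on $\mathcal Z$. Denote their densities by $\dot J$ and $\dot S$. At almost every $t\in\mathcal Z$, the second identity gives, for every left eigenvector $v^*A=\lambda v^*$,
\[
2\operatorname{Re}\lambda\;v^*\dot Sv=-\epsilon\|B^\top v\|^2<0 .
\]
Here we used that $A$ is invertible. So $A(X_t)$ is Hurwitz, and $\dot S=\epsilon\int_0^\infty e^{sA}BB^\top e^{sA^\top}ds$. Its trace is $\frac\epsilon2\tr(H_*BB^\top)$. The first identity in~\eqref{eq:balance} becomes $\dot J=-\Theta_\epsilon(X_t)$. As $\dot J\ge0$, this forces $X_t\in\Sigma_\epsilon$.
\end{proof}

We can now prove the existence criterion.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:hor} and~\ref{ass:nd} hold, and let $\epsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\Theta_\epsilon>0$ on $\Sigma_{\mathrm s}$, then for every $\mu_0$ each limit point of $X^\delta$ as $\delta\to0$ is a solution of~\eqref{eq:sde}.
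\item Suppose that $\Theta_\epsilon(p)<0$ for some $p\in\Sigma_{\mathrm s}$, and let $t_0>0$. Then~\eqref{eq:sde} has no solution on $[0,t_0]$, for any $\mu_0$ and under any bounded progressive control. If $\mu_0(\X)>0$, then with positive probability each limit point of $X^\delta$ spends positive time on $\Sigma$ before $t_0$.
\end{enumerate}
In step two, {\rm(i)} applies for $\epsilon>\epsilon_c$ and {\rm(ii)} applies for $\epsilon<\epsilon_c$.
\end{theorem}
\begin{proof}
In case (i), $\Sigma_\epsilon$ is empty, and Proposition~\ref{prop:balance} gives the claim.

For (ii), let $H:=(1+s)H_*(p)$ with $s>0$ small. By~\eqref{eq:h}, near $p$ we have $\N h_H\le-\frac s2\|a\|^2$ and $\Le h_H\le-2c$. With $\Psi$ from~\eqref{eq:Psi}, put
\[
V:=h_H+s'\|\Psi-p\|^2 .
\]
This function is nonnegative on $\Xb$ and vanishes only at $p$. Since $\N\Psi=O(\|a\|^2)$, we can choose $s',\theta>0$ so small that $\N V\le0$ and $\Le V\le-c$ on $\{V\le2\theta\}$.

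Suppose that $X$ satisfies~\eqref{eq:mono} on $[0,t_0]$ and lies in $\X$ with positive probability at some time before $t_1:=t_0/2$. Let $T$ be the first time after $t_1$ at which $V(X)\ge\theta$, capped at $t_0$. Apply~\eqref{eq:mono} to $-\chi(V)$, where $\chi$ is smooth, nondecreasing, equal to the identity on $[0,\theta]$ and constant on $[2\theta,\infty)$. We obtain
\[
V(X_{t_1})\ge\E\big[V(X_T)+c(T-t_1)\,\big|\,\mathcal F_{t_1}\big]\ge\min\{\theta,ct_1\}\quad\text{almost surely}.
\]
This contradicts (F2), because $V$ is arbitrarily small on open subsets of $\X$.

By (F1), a solution lies in $\X$ at almost every time, so no solution exists. A bounded control is removed by Girsanov's theorem. Finally, a limit point with $J_{t_0}=0$ almost surely would satisfy~\eqref{eq:mono} on $[0,t_0]$. So if $\mu_0(\X)>0$, then $J_{t_0}>0$ with positive probability, and~\eqref{eq:force} completes the proof.
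\end{proof}

\section{Well-posedness in corank one}\label{sec:contact}
We first recall two facts that hold whenever $\mathrm D$ has step two. Let $d_{\mathrm{SR}}$ be the sub-Riemannian distance in a neighborhood of $\Xb$, with balls $\mathbb B(x,\varrho)$. By~\cite{NSW}, $d_{\mathrm{SR}}(x,y)\le C\|x-y\|^{1/2}$ on $\Xb$.

Next, $g_0$ is a smooth combination of the $g_i$ and their brackets. Hence $\Le$ and its formal adjoint $\Le^*$ have the form $-\sum g_i^*\beta_{ij}g_j$ plus horizontal first-order terms and zero-order terms, where $\beta-\frac\epsilon2I$ is skew and bounded. Doubling~\cite{NSW} and the Poincar\'e inequality~\cite{Jer} give a scale-invariant Harnack inequality for such operators~\cite{CCR}. Namely, let $\mathbb B(x,\varrho)\subset\X$ with $\varrho$ small, and let $v\ge0$ solve $\partial_tv=\Le v$ or $\partial_tv=\Le^*v$ on $(t-3\varrho^2,t+\varrho^2)\times\mathbb B(x,\varrho)$. Then
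\begin{equation}\label{eq:harnack}
v(t-\varrho^2,y)\le C\,v(t,y')\qquad\text{for }y,y'\in\mathbb B(x,\varrho/2).
\end{equation}
A horizontal curve of length $\varrho$ from $x$ changes $a$ by at most $C\varrho$, and it changes $\xi$ by at most $\|a(x)\|\varrho+C\varrho^2$. So for a small fixed $c_0$ and every $x\in\X$, the ball of radius
\begin{equation}\label{eq:radius}
\varrho(x):=c_0\,\xi(x)/\sqrt{q(x)}
\end{equation}
around $x$ lies in $\X\cap\{q\le2q(x)\}$.

For the rest of this section we add the following assumption. It covers contact structures with generic boundary.

\begin{assumption}\label{ass:contact}
The subbundle $\mathrm D$ has step two, and $k=m=d-1$.
\end{assumption}

At $p\in\Sigma$ we now have $\mathrm D(p)=\mathrm T_p\partial\X$, and $A(p)$ is invertible. So $(\xi,a)$ are coordinates near $p$, and $\Sigma$ is finite. Level sets and sublevel sets below are taken in such a chart. Test functions are extended outside the chart by constants.

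\begin{lemma}\label{lem:barrier}
Let $p\in\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item If $p\notin\Sigma_\epsilon$, there is $H>0$ such that $\N h_H\ge0$ and $\Le h_H\ge c$ near $p$.
\item If $p\in\Sigma_\epsilon$, there is a function $V$, smooth away from $p$, such that near $p$
\[
cq\le V\le Cq,\qquad\|g^\top\nabla V\|^2\le CV,\qquad\Le V\le-cV^{1/4},\qquad\N V\le0\ \text{ on }\partial\X .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All matrices are evaluated at $p$.

(i) By~\eqref{eq:h}, it suffices to arrange $2I+HA+A^\top H>0$ and $\Le h_H(p)>0$. If $A$ is Hurwitz, take $H=(1-s)H_*$ with $s$ small. Otherwise $v^*A=\lambda v^*$ for some $v\ne0$ with $\operatorname{Re}\lambda\ge0$. The matrix $H_0:=\operatorname{Re}(vv^*)\ge0$ satisfies $H_0A+A^\top H_0=2(\operatorname{Re}\lambda)H_0\ge0$ and $\tr(H_0AA^\top)=|\lambda|^2\|v\|^2>0$. Take $H=sI+MH_0$ with $s$ small and $M$ large.

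(ii) If $\Theta_\epsilon(p)<0$, take $V=h_H$ with $H=(1+s)H_*$ and $s$ small. Now let $\Theta_\epsilon(p)=0$. Freeze the coefficients by putting
\[
\hat g_j:=a_j\partial_\xi+\sum_iA_{ij}\partial_{a_i},\qquad \hat{\mathcal L}:=g_0\xi(p)\,\partial_\xi+\frac\epsilon2\sum_j\hat g_j^2,\qquad\hat\N:=\sum_ja_j\hat g_j .
\]
If $U$ is smooth away from $p$ and $U(t^2\xi,ta)=t^{2\gamma}U(\xi,a)$ for $t>0$, then
\begin{equation}\label{eq:freeze}
\Le U=\hat{\mathcal L}U+O(q^{\gamma-1/2}),\qquad\N U=\hat\N U+O(q^{\gamma+1/2}).
\end{equation}
Let $h:=h_{H_*}$ and $K:=I+H_*A$. By Lemma~\ref{lem:alg} and its proof, $K$ is skew and nonzero. We have $\hat{\mathcal L}h=\Theta_\epsilon(p)=0$, $\hat\N h=0$ and $(\hat g_jh)_j=-Ka$. Put
\[
F:=\|Ka\|^2\Big(1+M\frac\xi h\Big)+2s\xi .
\]
On $\{Ka=0\}$ we have $\hat{\mathcal L}F=\epsilon(1+M\xi/h)\|KA\|_F^2+2s\hat{\mathcal L}\xi$, where $\hat{\mathcal L}\xi$ is a constant. Fix $s>0$ so small that this is positive for every $M\ge0$. On $\{\xi=0\}$, the function $h$ is comparable to $\|a\|^2$. There, for $M$ large,
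\[
\hat\N F=2\,Ka\cdot KAa+M\|Ka\|^2\frac{\|a\|^2}{h}+2s\|a\|^2\ge s\|a\|^2 .
\]

Let $U:=h^{5/4}+s'h^{1/4}F$. Then $\hat\N U\ge cq^{5/4}$ on $\{\xi=0\}$. Moreover $\hat{\mathcal L}h^{5/4}=\frac{5\epsilon}{32}h^{-3/4}\|Ka\|^2\ge0$, and where this vanishes we have $\hat{\mathcal L}(h^{1/4}F)=h^{1/4}\hat{\mathcal L}F>0$. By compactness of $\{h=1,\ \xi\ge0\}$ and homogeneity, $\hat{\mathcal L}U\ge cq^{1/4}$ for small $s'>0$. By~\eqref{eq:freeze}, $V:=h-U$ has the stated properties near $p$.
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $X$ be a solution off $\Sigma$, and let $p\in\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item If $X_0=p\notin\Sigma_\epsilon$ and $X$ spends zero time at $p$, then almost surely $X$ leaves some fixed neighborhood of $p$.
\item If $p\in\Sigma_\epsilon$, then $X$ stays at $p$ after reaching it. If $X_0\in\X$ with positive probability, then $X_t=p$ with positive probability for every $t>0$.
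\end{enumerate}
\end{lemma}
\begin{proof}
Fix a small $\theta>0$. In this proof, $\chi$ is smooth and nondecreasing, vanishes near $0$, is constant on $[2\theta,\infty)$, and satisfies $\chi'\le1$.

(i) Take $h_H$ from Lemma~\ref{lem:barrier}(i), and let $T$ be the exit time from $\{h_H<\theta\}$. Apply~\eqref{eq:mono} to $\chi(h_H)$, with $\chi$ convex on $[0,\theta]$. This gives $c\,\E\int_0^T\chi'(h_H(X_t))\,dt\le\theta$. Letting $\chi'$ increase to $1$ on $(0,\theta]$ gives $\E T\le\theta/c$.

(ii) Take $V$ from Lemma~\ref{lem:barrier}(ii), and let $T$ be the exit time from $\{V<\theta\}$. Since $\int_0^1dy/y=\infty$, for every $\tau>0$ we can choose $\chi$ with $|\chi(y)-y|\le\tau$ and $|y\chi''(y)|\le\tau$ on $[0,\theta]$. Then $\Le\chi(V)\le C\tau$ on $\{V\le\theta\}$. If $X_0=p$, applying~\eqref{eq:mono} to $-\chi(V)$ gives $\E V(X_{t\wedge T})\le\tau+C\tau t$. Since $\tau$ is arbitrary, $X\equiv p$. The same argument applies after the hitting time of $p$.

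Now start at $x\ne p$ with $V(x)<\theta$. We have $\Le V^{1/2}\le\frac12V^{-1/2}\Le V\le-c$. So $V^{1/2}(X_t)+ct$ is a nonnegative local supermartingale before $\zeta\wedge T$. For fixed $t>0$, the probabilities of $\{\zeta\wedge T>t/2\}$ and of $\{T<\zeta\}$ are therefore $O(V(x)^{1/2})$. By (F2), with positive probability $X_{t/2}$ is so close to $p$ that their sum is below $1/2$.
\end{proof}

It remains to show that there is only one way to leave a nonabsorbing point $p$. Let $\Gamma_j:=\{q=4^{-j}\}\cap\Xb$, and let $T_j$ be its hitting time. Fix a large $i$. For bounded Borel $\varphi$ on $\Gamma_i$, put
\[
w_\varphi(x):=\E_x\big[\varphi(X_{T_i});\,T_i<\zeta\big],\qquad 0<q(x)\le4^{-i}.
\]
By (F1) and (F2), $w_1>0$.

\begin{lemma}\label{lem:ratio}
The sequences $\inf_{\Gamma_j}w_\varphi/w_1$ and $\sup_{\Gamma_j}w_\varphi/w_1$ have a common limit as $j\to\infty$.
\end{lemma}
\begin{proof}
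\emph{Step 1: an interior estimate.} Write $\theta=4^{-j}$. For $0<\tau\le1/8$, put
\[
Q_{j,\tau}:=\{\theta/4\le q\le4\theta,\ \xi\ge\tau\theta\}.
\]
This set is a dilate of a fixed compact connected set. It contains the point $e_j$ with coordinates $(\xi,a)=(4^{-j},0)$, and also $e_{j-1}$.

Take two of its points whose $a$-coordinates differ by at most $\tau'\sqrt\theta$ and whose $\xi$-coordinates differ by at most $\tau'\theta$, where $\tau'\le1$. The columns $\tilde g_l$ of $gA^{-1}$ satisfy $\tilde g_la_{l'}=\delta_{ll'}$. Using them, we match the $a$-coordinates along a horizontal curve of length $O(\tau'\sqrt\theta)$. The remaining Euclidean distance is $O(\tau'\theta)$. So the two points are at sub-Riemannian distance $O(\sqrt{\tau'\theta})$.

On $Q_{j,\tau}$ the radius~\eqref{eq:radius} is at least $c\tau\sqrt\theta$. Thus any two points of $Q_{j,\tau}$ are linked by a number of applications of~\eqref{eq:harnack} that depends only on $\tau$. For every $w\ge0$ with $\Le w=0$ on $\X\cap\{q<16\theta\}$, we get
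\begin{equation}\label{eq:interior}
\sup_{Q_{j,\tau}}w\le C_\tau\inf_{Q_{j,\tau}}w,
\end{equation}
with $C_\tau$ independent of $j$ and $w$.

\emph{Step 2: leaving the wall.} Start on $\Gamma_j$, and let $\sigma$ be the hitting time of $Q_{j,\tau}\cup\Gamma_{j-1}\cup\Gamma_{j+1}$. We claim that, for small $\tau$, the probability that $X_\sigma\notin Q_{j,\tau}$ is at most $C'\tau$, with $C'$ independent of $j$ and $\tau$.

We may assume that $\xi(X_0)<\tau\theta$. Before $\sigma$ we have $\xi\le\tau\theta$ and $\|a\|^2\ge\theta/8$. So $\Le\xi^2=\epsilon\|a\|^2+2\xi\Le\xi\ge c\theta$. It\^o's formula for $\xi^2$ and then for $\xi$ gives
\[
\E\sigma\le C\tau^2\theta,\qquad\E\int_0^\sigma\|a\|\,d\eta\le C\tau\theta .
\]
Before $\sigma$ we also have $|\Le q|\le C$, $\|g^\top\nabla q\|^2\le C\theta$ and $|r\cdot\nabla q|\le C\|a\|$. Hence $\E|q(X_\sigma)-\theta|\le C\tau\theta$, and Markov's inequality proves the claim.

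\emph{Step 3: an estimate up to the wall.} Let $w$ be a linear combination of $w_\varphi$ and $w_1$ that is positive in a punctured neighborhood of $p$. It has the mean value property, so by hypoellipticity~\cite{Hor} it is a smooth solution of $\Le w=0$ at interior points. Put $M_j:=\sup_{\Gamma_j}w$. For large $j$, the strong Markov property shows that $M_j$ is nonincreasing. Steps~1 and~2 give
\[
\inf_{\Gamma_j}w\ge\frac{1-C'\tau}{C_\tau}\,w(e_j),\qquad M_j\le C_\tau w(e_j)+C'\tau M_{j-1},\qquad w(e_{j-1})\le C_{1/8}\,w(e_j).
\]
Fix $\tau$ so small that $C'\tau C_{1/8}\le1/2$. Then $M_j/w(e_j)\le C_\tau+\frac12M_{j-1}/w(e_{j-1})$. It follows that
\begin{equation}\label{eq:sphere}
\limsup_{j\to\infty}\frac{\sup_{\Gamma_j}w}{\inf_{\Gamma_j}w}\le C_*:=4C_\tau^2 ,
\end{equation}
where $C_*$ does not depend on $w$.

\emph{Step 4: the ratio.} By the strong Markov property, on $\{0<q\le4^{-j}\}$ the ratio $w_\varphi/w_1$ lies between its infimum and its supremum on $\Gamma_j$. The two sequences in the statement are therefore monotone, with limits $\alpha_-\le\alpha_+$. For $\alpha<\alpha_-$, apply~\eqref{eq:sphere} to $w_\varphi-\alpha w_1$ and to $w_1$. This gives $\alpha_+-\alpha\le C_*^2(\alpha_--\alpha)$. Letting $\alpha\uparrow\alpha_-$ gives $\alpha_+=\alpha_-$.
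\end{proof}

\begin{theorem}\label{thm:contact}
Let Assumptions~\ref{ass:hor}, \ref{ass:nd} and~\ref{ass:contact} hold, and let $\epsilon>0$ and $\mu_0\in\mathcal P(\Xb)$.
\begin{enumerate}[label=(\roman*)]
\item As $\delta\to0$, the process $X^\delta$ converges in law, and the limit does not depend on $\nu$. In law, the limit is the only solution off $\Sigma$ with initial law $\mu_0$ that spends zero time on $\Sigma\setminus\Sigma_\epsilon$.
\item If $\epsilon>\epsilon_c$, then~\eqref{eq:sde} has a solution. It is unique in law and strong Markov.
\item If $\epsilon\le\epsilon_c$, then~\eqref{eq:sde} has no solution. The set $\Sigma_\epsilon$ is nonempty, and its points absorb the limit in {\rm(i)}. If $\mu_0(\X)>0$, the law of this limit at every time $t>0$ has an atom at each of them.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X$ be a solution off $\Sigma$ that spends zero time on $\Sigma\setminus\Sigma_\epsilon$. Suppose first that $X_0=p\in\Sigma\setminus\Sigma_\epsilon$. By Lemma~\ref{lem:absorb}(i), $T_i<\infty$ for large $i$. Fix $j>i$. Let $\sigma_1:=T_j$, and let $\sigma_{l+1}$ be the first visit to $\Gamma_j$ after the first return to $p$ that follows $\sigma_l$. By continuity, only finitely many $\sigma_l$ precede $T_i$. From exactly one of them, the path reaches $\Gamma_i$ before $p$. By (F1),
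\[
\E\varphi(X_{T_i})=\sum_l\E\big[w_\varphi(X_{\sigma_l});\,\sigma_l<T_i\big],\qquad
1=\sum_l\E\big[w_1(X_{\sigma_l});\,\sigma_l<T_i\big].
\]
So $\E\varphi(X_{T_i})$ lies between the infimum and the supremum of $w_\varphi/w_1$ on $\Gamma_j$. By Lemma~\ref{lem:ratio}, the law $\pi_{p,i}$ of $X_{T_i}$ is the same for all such $X$. The same conclusion holds after any stopping time at which $X$ is at $p$, conditionally on any earlier event of positive probability.

Now let $X_0\sim\mu_0$. Delete from the path each time interval that runs from a visit to a point $p\in\Sigma\setminus\Sigma_\epsilon$ to the next visit to the corresponding $\Gamma_i$. The remaining process follows~\eqref{eq:sde} until it reaches some $p\in\Sigma$. It then stops if $p\in\Sigma_\epsilon$, by Lemma~\ref{lem:absorb}(ii), and otherwise it restarts with law $\pi_{p,i}$. Its law thus depends only on $\mu_0$ and $i$. The time deleted before $t$ is at most the time spent in the sets $\{q\le4^{-i}\}$ around $\Sigma\setminus\Sigma_\epsilon$. This tends to zero as $i\to\infty$. So the shortened processes converge to $X$ at every time, and the law of $X$ is determined. Together with Propositions~\ref{prop:tight} and~\ref{prop:balance}, this proves (i).

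Since $\Sigma$ is finite and $\vartheta>0$, the set $\Sigma_\epsilon$ is empty exactly when $\epsilon>\epsilon_c$. Existence and uniqueness in (ii) follow from Theorem~\ref{thm:main}(i) and from (i). The law depends measurably on the starting point, being a limit of the laws of $X^\delta$. A solution restarted at a stopping time and conditioned on an earlier event is again a solution, so uniqueness gives the strong Markov property.

The assertions about the limit in (iii) follow from Lemma~\ref{lem:absorb}(ii). A solution would lie in $\X$ at almost every time. By the same lemma it would then be absorbed with positive probability, which contradicts Definition~\ref{def:sol}.
\end{proof}

\begin{remark}
If $\epsilon_c>0$, the solution does visit $\Sigma$ when $\epsilon$ is slightly larger than $\epsilon_c$. Let $p$ attain the supremum in~\eqref{eq:ec}, and take $h$ and $F$ from the proof of Lemma~\ref{lem:barrier} at $\epsilon=\epsilon_c$. The computation there shows that, for small $s'$, the positive function $U:=h^{1/2}-s'h^{-1/2}F$ satisfies $\hat{\mathcal L}U<0$, with $\hat\N U<0$ on $\{\xi=0\}$. By homogeneity these inequalities persist for nearby $\epsilon$. By~\eqref{eq:freeze}, $U$ can then replace $V^{1/2}$ in the hitting argument of Lemma~\ref{lem:absorb}(ii).
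\end{remark}

\section{Solution of the bridge problem}
In this section $\mathrm D$ has step two. We take densities with respect to Lebesgue measure; any smooth positive measure, such as Popp's, would serve equally well. Let $p^{\X}_t(x,y)$ be the transition density of~\eqref{eq:sde} killed on $\partial\X$. It is smooth by~\cite{Hor}, and it is positive on $\X\times\X$ by (F2) and~\eqref{eq:harnack}.

\begin{lemma}\label{lem:kernel}
There are $c,C>0$ such that $p^{\X}_1(x,y)\ge c\,\xi(x)^C\xi(y)^C$ for all $x,y\in\X$.
\end{lemma}
\begin{proof}
We claim that if $\xi(x)>0$ is small, there is $x'\in\mathbb B(x,\varrho(x)/2)$ with $\xi(x')\ge(1+c)\xi(x)$. If $\|a(x)\|^2\ge\xi(x)$, follow the field $\sum_ia_i(x)g_i/\|a(x)\|$ for time $\varrho(x)/4$. This increases $\xi$ by at least $\|a(x)\|\varrho(x)/4-C\varrho(x)^2\ge c\,\xi(x)$, because $c_0$ is small. If $\|a(x)\|^2\le\xi(x)$, then $\varrho(x)\ge c\sqrt{\xi(x)}$. In that case $\mathbb B(x,\varrho(x)/2)$ contains a Euclidean ball of radius $c\,\xi(x)$ around $x$, and we move along $\nabla\xi$.

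Iterate until $\xi\ge\theta$, for a small fixed $\theta$. This takes at most $C(1+|\log\xi(x)|)$ steps. Since $\varrho^2\le c_0^2\xi$, the squared radii sum to at most $C\theta$, which we make smaller than $1/8$. Apply~\eqref{eq:harnack} along this chain in the first variable of $p^\X$, and then along the chain from $y$ in the second variable. The lemma follows, because $p^\X_t$ is bounded below on $\{\xi\ge\theta\}^2$ for $t\in[1/2,1]$.
\end{proof}

\begin{theorem}\label{thm:bridge}
Let Assumptions~\ref{ass:hor} and~\ref{ass:nd} hold, let $\mathrm D$ have step two, and let $\epsilon>\epsilon_c$. Suppose that $\mu_0,\mu_f$ have continuous positive densities on $\Xb$. Let $\mathrm R^{\epsilon,\mu_0}$ be the law on $\Omega$ of any solution of~\eqref{eq:sde}. Then Problem~1 has a finite value and a unique minimizer. The minimizer has the form
\[
d\mathrm P^\star=\phi_0(X_0)\phi_f(X_1)\,d\mathrm R^{\epsilon,\mu_0},
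\]
with $\phi_0,\phi_f$ measurable and positive on $\X$.

If Assumption~\ref{ass:contact} also holds, then $\varphi(t,x):=\E_{\mathrm R^{\epsilon,\delta_x}}[\phi_f(X_{1-t})]$ is smooth and positive on $(0,1)\times\X$, and $\mathrm P^\star$ is generated by the feedback
\[
u^\star=\epsilon\,g^\top\nabla\log\varphi,\qquad\text{with}\qquad
\KL(\mathrm P^\star\|\mathrm R^{\epsilon,\mu_0})=\frac1{2\epsilon}\,\E_{\mathrm P^\star}\int_0^1\|u^\star(t,X_t)\|^2dt .
\]
\end{theorem}
\begin{proof}
Write $\mathrm R$ for the reference law and $\mathrm R_{01}$ for the law of $(X_0,X_1)$. Given $X_0$, the time marginals solve the forward equation in $\X$. By~\cite{Hor} they have densities there, and these are bounded below by $p^\X$. So the restriction of $\mathrm R_{01}$ to $\X\times\X$ is equivalent to $\mu_0\otimes\mu_f$. Since $\log\xi$ is integrable on $\X$, Lemma~\ref{lem:kernel} gives $\KL(\mu_0\otimes\mu_f\|\mathrm R_{01})<\infty$.

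Every coupling of $\mu_0$ and $\mu_f$ is carried by $\X\times\X$. Under the two conditions just verified, the static problem has a unique minimizer, whose density is a product of positive measurable functions~\cite{Csi,FG}. Extend $\phi_f$ by zero on $\partial\X$. The chain rule for entropy gives the first assertion.

Now let Assumption~\ref{ass:contact} hold. By monotone convergence, $\varphi$ is an increasing limit of bounded solutions of the backward equation. Since $\varphi(0,x)=1/\phi_0(x)$ for almost every $x$, inequality~\eqref{eq:harnack} makes $\varphi$ locally bounded on $(0,1)\times\X$. It is therefore smooth there. By the Markov property, the density process of $\mathrm P^\star$ is $Z_t=\phi_0(X_0)\varphi(t,X_t)$.

We must check that $Z$ gains nothing during the visits to $\partial\X$. Work in the augmented filtration of $X$. The process $W$ is adapted to it, because $g$ has independent columns and $X_t\in\X$ for almost every $t$. Let $Z'$ be a martingale orthogonal to $W$, with $Z'_0=0$ and $|Z'|\le1/2$. Under the measure with density $1+Z'_\infty$, the process $W$ is still a Brownian motion, so $X$ is still a solution with initial law $\mu_0$. Uniqueness in Theorem~\ref{thm:contact} gives $Z'=0$. By the Jacod--Yor argument~\cite[Ch.~V, \S4]{RY}, every martingale is then its initial value plus a stochastic integral with respect to $W$.

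It\^o's formula during the excursions into $\X$ identifies the integrand of $Z$ at almost every time, and gives $dZ_t=\epsilon^{-1/2}Z_t\,u^\star(t,X_t)\cdot dW_t$. Girsanov's theorem changes the drift to $g_0+gu^\star$. Its finite-entropy version~\cite{Leo} gives the stated identity.
\end{proof}

\section{Examples}
We compute the threshold in three cases.

\begin{example}[A unicycle in the wind]
Let $\mathcal B\subset\R^2$ be a smooth bounded convex domain whose boundary has curvature $\varkappa>0$. Regard $\X=\mathcal B\times S^1$ as a solid torus in $\R^3$, and let
\[
g_1=(\cos\theta,\sin\theta,0),\qquad g_2=(0,0,1),\qquad g_0=(w(x_1,x_2),0).
\]
For the disc with $w=0$, this is the case left open in~\cite[Example~4.2]{Adu}. Choose $\xi$ independent of $\theta$, with $\|\nabla\xi\|=1$ on $\partial\mathcal B$. Then $k=1$, and $\Sigma$ consists of the two curves on which the heading is tangent to the wall. On them $A=-\varkappa$, $B=(-\varkappa,\pm1)$ and $H_*=1/\varkappa$. Hence $\vartheta=1/\varkappa$ and
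\[
\epsilon_c=2\max_{\partial\mathcal B}\ \varkappa\,\max\{-w\cdot n,0\}.
\]
For the unit disc and a constant wind, $\epsilon_c=2\|w\|$. Above $\epsilon_c$, a reference law and its bridges exist. Below $\epsilon_c$, with positive probability the limiting vehicles spend positive time against the wall, heading along it. During that time the wall pushes them sideways at rate $-w\cdot n-\epsilon/(2\varkappa)$.
\end{example}

\begin{example}[The Heisenberg ball under gravity]
Let $g_1=\partial_1-\frac{x_2}2\partial_3$, $g_2=\partial_2+\frac{x_1}2\partial_3$ and $g_0=-\beta\partial_3$ with $\beta>0$. Take $\xi=(R^2-\|x\|^2)/(2R)$. The characteristic points are the two poles, and the drift points inward at the north pole. At the south pole,
\[
A=\begin{pmatrix}-1/R&-1/2\\1/2&-1/R\end{pmatrix},\qquad H_*=R\,I,\qquad\vartheta=\frac R2,\qquad g_0\xi=-\beta .
\]
By Theorem~\ref{thm:contact}, equation~\eqref{eq:sde} is well posed if and only if $\epsilon>4\beta/R$. Otherwise the limit of the regularized processes, started in $\X$, immediately develops an atom at the south pole.
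\end{example}

\begin{example}[Step three]
In $\R^4$, let $g_1=\partial_1$, $g_2=\partial_2+x_1\partial_3+x_1^2\partial_4$ and $g_0=-\beta\partial_4$ with $\beta>0$. Take $\xi=(1-\|x\|^2)/2$. Then $\Sigma$ is the circle $\{x_1=x_2=0\}\cap\partial\X$. On it,
\[
A=\begin{pmatrix}-1&0\\-x_3&-1\end{pmatrix}.
\]
At $(0,0,0,-1)$ we have $\vartheta=0$ and $\Theta_\epsilon=-\beta$. By Theorem~\ref{thm:main}(ii), there is no solution at any noise level, however small $\beta$ is.
\end{example}

\section{Conclusion}
Nondegenerate characteristic points do not by themselves rule out horizontal reflection. In step two, the obstruction is an outward drift at a point where the horizontal Hessian is Hurwitz, and the Lyapunov equation gives the amount of noise that overcomes it. With less noise, sticky behavior appears in the limit, with the transversal force~\eqref{eq:force}. We proved uniqueness in law, and settled the case $\epsilon=\epsilon_c$, in corank one with isolated characteristic points. Both questions remain open when $\Sigma$ has positive dimension, as it does for the unicycle. We have not treated degenerate characteristic points, and we have not determined when $\eta$ stays finite across the visits to $\Sigma$.

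\end{document}
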